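# A Second-Order Cone Description of Separated Continuous Linear Programs with Linear Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the matrices and the time horizon of a separated continuous linear program with linear data. Its right hand sides, together with the objective integrals attained by feasible solutions, form a finite dimensional cone. We prove that this cone is second-order cone representable, and that every second-order cone representable set is a linear image of a section of such a cone. For fixed supply rates and bounded controls the representation has singly exponential size. For variable supply rates we prove only that it is finite. Representability can fail when the degrees of the data are raised by one.

**Key words.** Continuous Linear Programming, Second-Order Cone Programming, Achievable Region, Extended Formulations

## 1. Introduction

Linear programs in continuous time were proposed by Bellman [4]. Anderson [1] singled out the separated ones (SCLP), in which integral and instantaneous constraints on the controls do not mix. We take the problem in the form used by Weiss [22], with the horizon scaled to 1:

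$$
\text{SCLP}\qquad
\begin{aligned}
\max\ &\int_0^1 \big((\gamma+(1-t)c)'u(t)+d'y(t)\big)\,dt\\
\text{s.t. }&\int_0^t Gu(s)\,ds+Fy(t)+x(t)=\alpha+at,\\
&Hu(t)=b,\qquad x(t),u(t)\ge 0 .
\end{aligned}\tag{1}
$$

The *system* $G,H,F$ consists of constant matrices of sizes $K\times J$, $I\times J$ and $K\times L$. Solutions are bounded measurable functions that satisfy the constraints almost everywhere.

Single instances of (1) are well understood. The form of optimal controls and strong duality were studied by Anderson, Nash and Perold [2] and by Pullan [13,14]. Weiss [22] showed that a finite sequence of bases describes the optimum, and found a simplex algorithm that computes it. This was extended by Shindin and Weiss [19,20] and implemented in [18]. The finite programs that have been used in place of (1) are approximations [3,10] or are nonconvex [12].

One feature of ordinary linear programming has had no counterpart. A matrix $A$ determines the polyhedral cone $\{(b,u):Au\le b,\ u\ge0\}$, which contains all the instances at once. This is why we can make $b$ a decision variable, or impose bounds on several objectives, and still have a linear program. Weiss points out that his theory lacks an analog of the feasible polytope [22, Section 6.1], and his parametric analysis holds the rates $a,b,c,d$ fixed. We ask what the missing object is, and which convex sets it can describe.

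Write $\beta=(\alpha,a,b)$ and $\omega=(\gamma,c,d)$. The objective of (1) is $\omega'w$, where

$$
w=(U,\hat U,Y)=\Big(\int_0^1u\,dt,\ \int_0^1(1-t)u\,dt,\ \int_0^1y\,dt\Big)
$$

is the *performance* of the solution. We study the convex *feasible cone*

$$
\mathcal K=\{(\beta,w):\ w\text{ is the performance of a solution feasible for }\beta\}.
$$

The optimal value of (1) is $W(\beta,\omega)=\sup\{\omega'w:(\beta,w)\in\mathcal K\}$. Our answer is that SCLP has exactly the expressive power of second-order cone (SOC) programming:

- For every system, $\mathcal K$ is SOC-representable. One finite cone program therefore solves all its instances, with $\beta$ only in the right hand side and $\omega$ only in the objective. We give no bound on its size.
- Every SOC-representable set is a linear image of an affine section of some $\mathcal K$.
- With bounded controls and $a,b$ fixed, $2^{O((J+K+L)^2)}$ three dimensional cones suffice, and $2^{\Omega(\sqrt{J+K+L})}$ can be necessary.
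- Representability can fail if $b$ is affine in $t$ and the costs are quadratic in $t$.

We know of no earlier finite convex formulation that is exact for all the data at once. General principles do not provide one, since a convex semialgebraic set need not have even a semidefinite representation (Scheiderer [16]).

Several ideas are borrowed. We use the structure theorem of [22], and especially the monotonicity of the objective rate along an optimal sequence of bases. The convexity gained by sorting activities is familiar from scheduling (Queyranne [15], Skutella [21]), and we homogenize as in disjunctive programming [7]. The local argument of Section 4 was suggested by Scheiderer's tensor criterion [17], and its treatment of signs is related to Wortel's products of lexicographic cones [23]. The new step is a weak duality theorem for relaxed solutions in which different parts of the supply run on different clocks.

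Section 2 gives applications. Section 3 states the theorems and prepares the tools. Section 4 builds the cone program and verifies it. Section 5 contains three examples, two of which prove the negative results, and Section 6 is a discussion.

## 2. Applications

### 2.1. The achievable region of a fluid network

A multiclass fluid network, with routing and idling allowed, has the constraints of (1) with $L=0$ [22, Section 2.1]. Here $\alpha$ holds the initial contents, $a$ the arrival rates and $b$ the machine capacities. The vector of total waiting times,

$$\int_0^1x\,dt=\alpha+a/2-G\hat U,$$

is linear in $(\beta,w)$. So for any such network the achievable waiting vectors form an SOC-representable set, jointly with $\alpha,a,b$. For comparison, the achievable region method for stochastic networks [6] gives outer approximations that are exact in special cases.

### 2.2. Design under service constraints

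Suppose that capacities and initial stocks are bought at linear cost, and that each class has a bound on its total wait. This is a linear optimization problem over the intersection of $\mathcal K$ with a polyhedron, and hence a finite SOC program.

The same holds if one design must serve finitely many scenarios, each with its own system. It also holds if the matrices and rates are piecewise constant on a given partition of time. In both cases we take one feasible cone for each scenario or period and join them by linear equations.

## 3. Theory

### 3.1. The feasible cone

Let $\mathcal Q=\{(\rho,\theta,\zeta):\rho,\zeta\ge0,\ \theta^2\le\rho\zeta\}$. A set is *SOC-representable*, with *size* $k$, if it is a linear image of the intersection of $\mathcal Q^k$ with an affine subspace. A linear inequality or a free variable uses one copy of $\mathcal Q$. These sets are the projections of feasible sets of SOC programs. They are closed under finite sums and intersections, affine sections and linear images [5].

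**Theorem 1.** *For all real matrices $G,H,F$, the cone $\mathcal K$ is SOC-representable.*

The proof is completed in Section 4.4. The converse is short.

**Theorem 2.** *Every SOC-representable set of size $k$ is a linear image of an affine section of the feasible cone of a system with $8k$ controls.*

*Proof.* Take the system $u_1+u_2=b$, with $K=L=0$, and map its feasible cone to $(b,\int u_1,\,2\int tu_1)$. Since $0\le u_1\le b$, we have $(\int u_1)^2\le 2b\int tu_1$, so the image lies in $\mathcal Q$. Taking $b=1$ and $u_1=1_{[0,s]}$ shows that it contains $(1,s,s^2)$ for $0\le s\le1$.

The extreme rays of $\mathcal Q$ are spanned by $(1,\pm s,s^2)$ and $(s^2,\pm s,1)$, with $0\le s\le 1$. Hence $\mathcal Q$ is a sum of four linear images of this feasible cone, and $\mathcal Q^k$ is a linear image of the feasible cone of $4k$ independent copies of the system. □

By Theorem 1 and Fawzi's theorem [8], the cone of $3\times3$ positive semidefinite matrices cannot be obtained in this way from any system.

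**Theorem 3.** *Consider systems in which $Hu=0$, $u\ge0$ implies $u=0$, and sections of $\mathcal K$ in which $a,b$ are fixed.*

(i) *Every such section has a representation of size $2^{O((J+K+L)^2)}$.*

(ii) *For an infinite family of such sections, every representation has size $2^{\Omega(\sqrt{J+K+L})}$.*

**Theorem 4.** *Replace $Hu=b$ by $Hu=b+b^1t$, append $b^1$ to $\beta$, and append $\int_0^1t^2u\,dt$ to $w$. For $H=(1,-1)$ and $K=L=0$, the resulting cone is not SOC-representable.*

Theorem 3 is proved in Sections 4.4 and 5.2, and Theorem 4 in Section 5.3.

Call a system *regular* if $H$ has full row rank, $F$ has full column rank, and there are vectors $r^+,y^-$ with $H'r^+>0$ and $Fy^-<0$.

**Proposition 1.** *It suffices to prove Theorems 1 and 3(i) for regular systems.*

*Proof.* Delete dependent rows of $H$; their entries of $b$ are linear functions of the other entries. Restrict $y$ to a complement of $\ker F$; the omitted part only adds the subspace $\ker F$ to $Y$.

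Next add a control $u_0$ and the row $\mathbf 1'u+u_0=b_0$. This provides $r^+$. Projecting out $b_0$ and the integrals of $u_0$ recovers all bounded $u$. In the setting of Theorem 3, $r^+$ already exists by Gordan's theorem, and we omit this step.

Finally add a supplementary state $y_0$ with coefficient $-1$ in every integral constraint, and add the integral constraint $-y_0+x_0=\alpha_0+a_0t$. This provides $y^-$. On the section $\alpha_0=a_0=\int y_0=0$ we have $y_0=0$ almost everywhere, which restores the original constraints. □

From here to the end of Section 4 the system is regular.

### 3.2. Duality and bases

We write the symmetric dual of [22] in forward time:

$$
\text{SCLP}^*\qquad
\begin{aligned}
\min\ &\int_0^1\big((\alpha+at)'p(t)+b'r(t)\big)\,dt\\
\text{s.t. }&\int_t^1G'p(s)\,ds+H'r(t)-q(t)=\gamma+(1-t)c,\\
&F'p(t)=d,\qquad p(t),q(t)\ge0 .
\end{aligned}\tag{2}
$$

Take any functions that satisfy the equations in (1) and (2), whatever their signs. By Fubini's theorem, the dual objective minus the primal objective is

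$$g=\int_0^1\big(u(t)'q(t)+x(t)'p(t)\big)\,dt. \tag{3}$$

Call $e=(a,b)$ the *supply rates* and $f=(c,d)$ the *price rates*. The rate equations are

$$
Gu+F\dot y+\dot x=a,\quad Hu=b;\qquad\qquad G'p+H'\dot r-\dot q=c,\quad F'p=d. \tag{4}
$$

As in [22], the dual slopes refer to reversed time: $\dot q=-dq/dt$ and $\dot r=-dr/dt$.

A *basis* $B$ is a set of $K+I$ primal variables that contains all the $\dot y_l$ and has independent columns in (4). Its basic solution $u^B(e),\dot y^B(e),\dot x^B(e)$ is linear in $e$. The complementary dual solution $p^B(f),\dot r^B(f),\dot q^B(f)$ is linear in $f$. Their common value

$$V_B(e,f)=c'u^B(e)+d'\dot y^B(e)=a'p^B(f)+b'\dot r^B(f)$$

is bilinear. For any two bases $B,C$, the equations (4) give

$$V_C(e,f)-V_B(e,f)=u^B(e)'\dot q^C(f)+\dot x^B(e)'p^C(f). \tag{5}$$

A primal or dual solution *follows* $B_1,\dots,B_N$ if its states are continuous and there are breakpoints $0=t_0\le\dots\le t_N=1$ such that its rates on $(t_{m-1},t_m)$ are those of $B_m$.

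We use the following result. Statement numbers refer to the November 2002 manuscript of [22]. The horizon is variable there, and rescaling time gives this form.

**Weiss's theorem** [22, Theorem 4, Corollary 3, Proposition 2]. *Assume:*

(a) *The boundary programs $\max\{d'y:Fy\le\alpha\}$ and $\min\{b'r:H'r\ge\gamma\}$ have optimal solutions, with slacks $\bar x,\bar q$, and (4) has a solution with $u,\dot x,p,\dot q\ge0$ and $u'\bar q=p'\bar x=0$.*

(b) *The vector $e$ is not spanned by fewer than $K+I$ primal columns of (4), and $f$ is not spanned by fewer than $J+L$ dual columns.*

*Then, apart from a null set of $(\alpha,\gamma)$, problems (1) and (2) have feasible solutions with equal objective values that follow a common sequence $B_1,\dots,B_N$. Consecutive bases differ in one variable, $u^{B_m}(e)\ge0$, $p^{B_m}(f)\ge0$, and $V_{B_m}(e,f)$ decreases strictly in $m$. The values $y(0)$ and $r(1)$ are the unique solutions of the boundary programs.*

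In a regular system, (a) holds for all $\alpha,\gamma$ as soon as

$$b\in H\mathbb R^J_+,\qquad d\in F'\mathbb R_+^K. \tag{6}$$

Indeed, the boundary programs are feasible because of $y^-$ and $r^+$, and their duals are feasible by (6). Optimal solutions $p,u$ of these duals are complementary to $\bar x,\bar q$. Taking $\dot y,\dot r$ to be large multiples of $y^-,r^+$ makes $\dot x,\dot q\ge0$.

### 3.3. Monotone sequences

Condition (b) excludes finitely many hyperplanes. They cut the two full dimensional cones of rates defined by (6) into closed polyhedral *chambers*, denoted $\mathcal A$ for $e$ and $\mathcal C$ for $f$. In the interior of a chamber, every basic variable of every basis has a constant nonzero sign.

A sequence $\mathbf B=(B_1,\dots,B_N)$ of distinct bases is *monotone on* $\mathcal A\times\mathcal C$ if, throughout this product,

$$u^{B_m}\ge0,\qquad p^{B_m}\ge0,\qquad V_{B_1}\ge\dots\ge V_{B_N}.$$

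There are finitely many such sequences.

**Proposition 2.** *Let $e\in\mathcal A$ and $f\in\mathcal C$, and let $\alpha,\gamma$ be arbitrary. Then (1) and (2) have feasible solutions with equal objective values that follow a sequence monotone on $\mathcal A\times\mathcal C$, with $y(0)$ a vertex of $\{y:Fy\le\alpha\}$.*

*Proof.* First let $e,f$ be interior and let $\alpha,\gamma$ avoid the null set in Weiss's theorem. For consecutive bases, the right side of (5) is a single product of a primal and a dual basic variable. So the signs of $u^{B_m}$, $p^{B_m}$ and $V_{B_m}-V_{B_{m+1}}$ persist on the chambers, and the sequence is monotone. Being unique optima, $y(0)$ and $r(1)$ are vertices.

Approximate general data by such data. Along a subsequence, the sequence of bases and the bases of the two boundary programs are constant, and the breakpoints converge. Feasibility and equality of the objectives pass to the limit. □

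Fix $\beta$ with $e\in\mathcal A$. Consider the feasible solutions that follow a sequence monotone on $\mathcal A\times\mathcal C$ and have $y(0)$ at a vertex. Let $S_{\mathcal C}(\beta)$ be the set of their performances. It is compact, being a finite union of continuous images of polytopes of breakpoints. Define also the polyhedral cone

$$\mathcal N_{\mathcal C}=\{(0,\hat U,Y):\ c'\hat U+d'Y\le0\text{ for all }(c,d)\in\mathcal C\}.$$

**Proposition 3.** *Let $e\in\mathcal A$.*

(i) *If $(\beta,w)\in\mathcal K$, then $w\in\operatorname{conv}S_{\mathcal C}(\beta)+\mathcal N_{\mathcal C}$ for every $\mathcal C$.*

(ii) *If $\omega'w\le W(\beta,\omega)$ whenever $d\in F'\mathbb R^K_+$, then $(\beta,w)\in\mathcal K$.*

*Proof.* The set in (i) is closed and convex. By Proposition 2 its support function is $W(\beta,\omega)$ when $f\in\mathcal C$, and it is $+\infty$ otherwise. This proves (i).

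In the same way, the hypothesis of (ii) places $w$ in

$$\operatorname{conv}\bigcup_{\mathcal C}S_{\mathcal C}(\beta)+\{(0,0,Y):FY\le0\}.$$

Every point of this set is attained: mix feasible solutions, and add the constant $Y$ to $y(t)$. □

### 3.4. Split solutions

When $e$ varies, the description of a solution contains products of rates and breakpoints. To remove them we divide $e$ into parts, and let each part pass through the bases on its own clock.

Let $\mathbf B$ be monotone on $\mathcal A\times\mathcal C$. Choose $\alpha$, $y^0$, finitely many *parts* $e_h\in\mathcal A$, and for each part breakpoints $0=s_{h0}\le\dots\le s_{hN}=1$. Put

$$
\sigma_{hm}=s_{hm}-s_{h,m-1},\qquad \bar e_m=\sum_h\sigma_{hm}e_h,\qquad x^0=\alpha-Fy^0 .
$$

These choices form a *split solution* following $\mathbf B$ if

$$x^m:=x^0+\sum_{l\le m}\dot x^{B_l}(\bar e_l)\ge0,\qquad m=0,\dots,N. \tag{7}$$

Write $m_h(s)=m$ for $s_{h,m-1}<s<s_{hm}$. The split solution has the control $u(s)=\sum_hu^{B_{m_h(s)}}(e_h)$, slopes $\dot x(s),\dot y(s)$ defined in the same way, and initial values $x^0,y^0$. These functions define its performance $w$. They satisfy the equations of (1) for $\beta=(\alpha,\sum_he_h)$, and $x(1)=x^N$.

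A split solution with one part is feasible. With several parts $x(t)$ may become negative, because (7) lets one part use fluid that another part has yet to deliver. The next theorem says that this brings no profit when the parts lie in one suitably small cone.

**Theorem 5.** *In a regular system, each chamber $\mathcal A$ is a finite union of polyhedral cones, called cells, with the following property. If a split solution has all its parts in one cell and follows a sequence monotone on $\mathcal A\times\mathcal C$, then $\omega'w\le W(\beta,\omega)$ for every $\omega$ with $f\in\mathcal C$.*

The proof occupies Sections 4.2 to 4.4.

## 4. Construction

### 4.1. The cone program

Let $z_h$ run over generators of a cell $\mathcal E\subseteq\mathcal A$, and let $\mathbf B$ be monotone on $\mathcal A\times\mathcal C$. Define $\mathcal L(\mathcal E,\mathbf B)$ as the projection on $(\beta,w)$ of the following system:

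$$
\begin{aligned}
&(a,b)=\sum_h\rho_hz_h,\qquad (\rho_h,\theta_{hm},\zeta_{hm})\in\mathcal Q,\\
&0=\theta_{h0}\le\dots\le\theta_{hN}=\rho_h,\qquad \zeta_{h0}=0,\qquad\zeta_{hN}=\rho_h,\\
&\bar e_m=\sum_h(\theta_{hm}-\theta_{h,m-1})z_h,\qquad
\hat e_m=\bar e_m-\tfrac12\sum_h(\zeta_{hm}-\zeta_{h,m-1})z_h,\\
&\alpha-Fy^0+\sum_{l\le m}\dot x^{B_l}(\bar e_l)\ge0,\qquad m=0,\dots,N,\\
&U=\sum_mu^{B_m}(\bar e_m),\qquad \hat U=\sum_mu^{B_m}(\hat e_m),\qquad Y=y^0+\sum_m\dot y^{B_m}(\hat e_m).
\end{aligned}\tag{8}
$$

Apart from membership in $\mathcal Q$, all these constraints are linear. When $\theta_{hm}=\rho_hs_{hm}$ and $\zeta_{hm}=\rho_hs_{hm}^2$, they describe exactly a split solution with parts $\rho_hz_h$ and its performance.

**Theorem 6.** *In a regular system,*

$$
\mathcal K=\sum_{\mathcal A}\ \sum_{\mathcal E}\ \bigcap_{\mathcal C}\Big((\{0\}\times\mathcal N_{\mathcal C})+\sum_{\mathbf B}\mathcal L(\mathcal E,\mathbf B)\Big), \tag{9}
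$$

*where $\mathcal E$ runs over the cells of $\mathcal A$, and $\mathbf B$ over the sequences monotone on $\mathcal A\times\mathcal C$.*

### 4.2. Verification of weak duality

Fix $\mathcal A$ and $\mathcal C$. Consider a split solution following $B_1,\dots,B_N$, and a feasible dual solution with rates $f\in\mathcal C$ following $C_1,\dots,C_M$. Both sequences are monotone on $\mathcal A\times\mathcal C$, but they need not be equal.

A product $\mathcal E\times\mathcal F\subseteq\mathcal A\times\mathcal C$ of polyhedral cones is *good* if the gap (3) is nonnegative for all such pairs with parts in $\mathcal E$ and $f\in\mathcal F$. In this section we construct good products.

Let $t_n$ be the dual breakpoints, and write $n(t)=n$ on $(t_{n-1},t_n)$. Put

$$\tau_n=t_n-t_{n-1},\qquad \bar f_n=\tau_nf,\qquad q^n:=q^0-\sum_{l\le n}\dot q^{C_l}(\bar f_l)=q(t_n)\ge0. \tag{10}$$

Let $D_{mn}=V_{C_n}-V_{B_m}$. On $\mathcal A\times\mathcal C$ this bilinear form is nondecreasing in $m$ and nonincreasing in $n$. A *staircase* is a set $\Omega$ of pairs $(m,n)$ that is closed under increasing $m$ and decreasing $n$. Finally let

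$$g_0=\sum_mu^{B_m}(\bar e_m)'q^0+\sum_n(x^N)'p^{C_n}(\bar f_n).$$

**Proposition 4.** *The gap is*

$$g=g_0-\sum_h\iint_{t<s}D_{m_h(s),n(t)}(e_h,f)\,ds\,dt. \tag{11}$$

*For every staircase $\Omega$,*

$$g_0-\sum_{(m,n)\in\Omega}D_{mn}(\bar e_m,\bar f_n)\ge0. \tag{12}$$

*Inequality (12) holds for any $x^0,q^0$ and any $\bar e_m\in\mathcal A$, $\bar f_n\in\mathcal C$ for which the sums $x^m,q^n$ in (7) and (10) are nonnegative.*

*Proof.* Substitute $q(s)=q^0-\int_0^s\dot q(t)\,dt$ and $x(t)=x^N-\int_t^1\dot x(s)\,ds$ in (3), and apply (5) to each part. This gives (11).

For each $m$, the pairs $(m,n)\in\Omega$ are those with $n\le n_m$, for some $n_m$. For each $n$, they are those with $m>m_n$, for some $m_n$. By (5), the left side of (12) equals

$$\sum_mu^{B_m}(\bar e_m)'q^{n_m}+\sum_n(x^{m_n})'p^{C_n}(\bar f_n),$$

in which all the factors are nonnegative. □

A *frame* consists of finite lists $e^1,e^2,\ldots\in\mathcal A$ and $f^1,f^2,\ldots\in\mathcal C$, possibly empty. Fix a frame and write $D^{ij}_{mn}=D_{mn}(e^i,f^j)$. Order the pairs $(i,j)$ componentwise, with $<$ meaning $\le$ and unequal.

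Call $(m,n,i,j)$ a *conflict* if $D_{mn}^{i'j'}$ takes both a positive and a negative value on the pairs $(i',j')\le(i,j)$.

Substitute $\bar e_m=\sum_i\xi_{mi}e^i$ and $\bar f_n=\sum_j\eta_{nj}f^j$, and consider the polyhedral cones

$$\mathcal X=\{(x^0,\xi):\xi\ge0,\text{ all }x^m\ge0\},\qquad \mathcal Y=\{(q^0,\eta):\eta\ge0,\text{ all }q^n\ge0\}.$$

On $\mathcal X\times\mathcal Y$ define two bilinear forms:

$$R=g_0-\sum_{m,n,i,j}(D^{ij}_{mn})^+\xi_{mi}\eta_{nj},\qquad Z=\sum_{\text{conflicts}}\xi_{mi}\eta_{nj}\ \ge 0 .$$

**Proposition 5.** *There is a constant $\Gamma\ge0$, depending only on the frame and the two sequences, such that $R+\Gamma Z\ge0$ on $\mathcal X\times\mathcal Y$.*

*Proof.* We show that $Z=0$ implies $R\ge0$. A large $\Gamma$ then works on the finitely many pairs of generators of $\mathcal X$ and $\mathcal Y$, and bilinearity gives the result.

Take a point with $Z=0$. Call $(m,n,i,j)$ *active* if $\xi_{mi}>0$ and $\eta_{nj}>0$. No conflict is active. Let $\Omega$ be the smallest staircase that contains $(m,n)$ whenever some active $(m,n,i,j)$ has $D^{ij}_{mn}>0$.

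Suppose that an active $(m',n',i',j')$ has $(m',n')\in\Omega$ and $D^{i'j'}_{m'n'}<0$. By the definition of $\Omega$, there is an active $(m,n,i,j)$ with $m\le m'$, $n\ge n'$ and $D^{ij}_{mn}>0$. Let $(m^*,i^*)$ be one of $(m,i),(m',i')$ with the largest second entry. Choose $(n^*,j^*)$ from $(n,j),(n',j')$ in the same way. Then $(m^*,n^*,i^*,j^*)$ is active. Since $m\le m^*\le m'$ and $n'\le n^*\le n$,

$$D^{ij}_{m^*n^*}\ge D^{ij}_{mn}>0>D^{i'j'}_{m'n'}\ge D^{i'j'}_{m^*n^*}.$$

So $(m^*,n^*,i^*,j^*)$ is an active conflict, which is impossible.

Hence the active coefficients $D^{ij}_{mn}$ are nonnegative in $\Omega$ and nonpositive outside it. Thus $R$ equals the left side of (12). □

A frame is *tame* if the following holds for all bases $B,C$ and all $(i,j)$. Whenever $(V_C-V_B)(e^{i'},f^{j'})$ takes both signs on $(i',j')\le(i,j)$, it already takes both signs on $(i',j')<(i,j)$.

For $0<\lambda\le1$ put

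$$
\mathcal E_\lambda=\Big\{\sum_i\epsilon_ie^i:\ \epsilon\ge0,\ \epsilon_{i+1}\le\lambda\epsilon_i\Big\},\qquad
\mathcal F_\lambda=\Big\{\sum_j\delta_jf^j:\ \delta\ge0,\ \delta_{j+1}\le\lambda\delta_j\Big\}.
$$

**Proposition 6.** *For a tame frame, $\mathcal E_\lambda\times\mathcal F_\lambda$ is good for all sufficiently small $\lambda$.*

*Proof.* There are finitely many pairs of sequences, so we may fix one. Write $e_h=\sum_i\epsilon_{hi}e^i$ and $f=\sum_j\delta_jf^j$ as in the definition of $\mathcal E_\lambda,\mathcal F_\lambda$. The numbers $\xi_{mi}=\sum_h\sigma_{hm}\epsilon_{hi}$ and $\eta_{nj}=\tau_n\delta_j$, with $x^0,q^0$, give a point of $\mathcal X\times\mathcal Y$. By (11),

$$
g-R=\sum_{h,i,j}\epsilon_{hi}\delta_jE_h^{ij},\qquad
E_h^{ij}=\iint_{s<t}\big(D^{ij}_{m_h(s),n(t)}\big)^++\iint_{t<s}\big(D^{ij}_{m_h(s),n(t)}\big)^-\ \ge0. \tag{13}
$$

Let $\mu>0$ be a lower bound on the nonzero $|D^{ij}_{mn}|$. Take a conflict $(m,n,i,j)$. By tameness there are $(i_1,j_1),(i_2,j_2)<(i,j)$ with $D^{i_1j_1}_{mn}\ge\mu$ and $D^{i_2j_2}_{mn}\le-\mu$. By monotonicity in $m$ and $n$,

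$$
\begin{aligned}
D^{i_1j_1}_{m_h(s),n(t)}&\ge\mu &&\text{on the triangle } s_{h,m-1}<s<t<t_n,\\
D^{i_2j_2}_{m_h(s),n(t)}&\le-\mu &&\text{on the triangle } t_{n-1}<t<s<s_{hm}.
\end{aligned}
$$

These right isosceles triangles have legs $(t_n-s_{h,m-1})^+$ and $(s_{hm}-t_{n-1})^+$, whose sum is at least $\sigma_{hm}+\tau_n$. Their total area is therefore at least $(\sigma_{hm}+\tau_n)^2/4\ge\sigma_{hm}\tau_n$. Hence

$$\mu\,\sigma_{hm}\tau_n\le E_h^{i_1j_1}+E_h^{i_2j_2}.$$

Multiply by $\epsilon_{hi}\delta_j$, which is at most $\lambda\epsilon_{hi_1}\delta_{j_1}$ and at most $\lambda\epsilon_{hi_2}\delta_{j_2}$. Summing over $h$ and using (13) gives

$$\mu\,\xi_{mi}\eta_{nj}\le\lambda(g-R).$$

Let $\nu$ be the number of conflicts. If $\lambda\nu\Gamma\le\mu$, then $\Gamma Z\le g-R$, and so $g\ge R+\Gamma Z\ge0$. □

### 4.3. Covering the rates

**Proposition 7.** *Finitely many good products cover $\mathcal A\times\mathcal C$.*

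*Proof.* Otherwise the complements of the good products have the finite intersection property. Some ultrafilter $\mathcal U$ on $\mathcal A\times\mathcal C$ then contains no good product. We construct a good product in $\mathcal U$. Limits below are taken along $\mathcal U$, and "eventually" means on a member of $\mathcal U$.

*Separating the scales.* Suppose that orthonormal vectors $\tilde e^1,\dots,\tilde e^{i-1}$ have been found, and let $v_i$ be the component of $e$ orthogonal to them. If $v_i=0$ eventually, stop. Otherwise put $\tilde e^i=\lim v_i/|v_i|$ and $\tilde\epsilon_i=e'\tilde e^i$. The process stops because the dimension is finite. Since $\tilde\epsilon_i/|v_i|\to1$ and $|v_{i+1}|/|v_i|\to0$,

$$e=\sum_i\tilde\epsilon_i\tilde e^i\ \text{ and }\ \tilde\epsilon_i>0\ \text{ eventually},\qquad \tilde\epsilon_{i+1}/\tilde\epsilon_i\to0. \tag{14}$$

Construct $\tilde f^j$ from $f$ in the same way. For a small fixed $\kappa>0$ define

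$$e^i=\sum_{l\le i}\kappa^l\tilde e^l,\qquad f^j=\sum_{l\le j}\kappa^l\tilde f^l .$$

*These vectors form a frame.* Let $\ell\ge0$ be one of the finitely many inequalities that define $\mathcal A$. By (14), the first nonzero $\ell(\tilde e^l)$, if there is one, is positive. So all $\ell(e^i)\ge0$ for small $\kappa$. Thus $e^i\in\mathcal A$, and likewise $f^j\in\mathcal C$.

*The frame is tame.* For bases $B,C$, let $\tilde D^{ij}$ and $D^{ij}$ be the values of $V_C-V_B$ at $(\tilde e^i,\tilde f^j)$ and at $(e^i,f^j)$. Then

$$D^{ij}=\sum_{(i',j')\le(i,j)}\kappa^{i'+j'}\tilde D^{i'j'}.$$

Call a pair *leading* if it is minimal among the pairs with $\tilde D^{ij}\ne0$. At a leading pair, $D$ and $\tilde D$ have the same sign. The nonzero terms of lowest degree in the sum come from leading pairs. So for small $\kappa$, every nonzero $D^{ij}$ shares its sign with some leading pair $\le(i,j)$.

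If both signs occur at or below $(i,j)$, they therefore occur at two leading pairs there. These two pairs are incomparable, so neither equals $(i,j)$. This is tameness. One $\kappa$ serves all of the finitely many $B,C,i,j$.

*The product lies in $\mathcal U$.* Eventually $e=\sum_i\epsilon_ie^i$, where

$$\epsilon_i=\kappa^{-i}\tilde\epsilon_i-\kappa^{-i-1}\tilde\epsilon_{i+1},$$

the second term being absent for the last index. By (14), $\epsilon_i>0$ eventually and $\epsilon_{i+1}/\epsilon_i\to0$. The same holds for $f$. Hence $\mathcal E_\lambda\times\mathcal F_\lambda\in\mathcal U$ for every $\lambda$, and by Proposition 6 one of these products is good. □

### 4.4. Completing the proofs

*Proof of Theorem 5.* Fix $\mathcal A$, and for every $\mathcal C$ take the finite cover of Proposition 7. Describe the first factor of each product by finitely many homogeneous linear inequalities. The corresponding hyperplanes, taken all together, cut $\mathcal A$ into closed full dimensional cones. These are the cells.

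Let $\mathcal E$ be a cell, let $f\in\mathcal C$, and pick $e^\circ$ in the interior of $\mathcal E$. Some good product $\mathcal E'\times\mathcal F'$ of the cover contains $(e^\circ,f)$. Since $e^\circ$ lies on none of the hyperplanes, $\mathcal E\subseteq\mathcal E'$.

Now take a split solution as in the theorem, with parts in $\mathcal E$. Proposition 2 gives a feasible dual solution of value $W(\beta,\omega)$ that follows a monotone sequence. The gap between the two is nonnegative, which is the assertion. □

*Proof of Theorem 6.* Let $(\beta,w)\in\mathcal K$. Its supply rates lie in some cell $\mathcal E$, say $e=\sum_h\rho_hz_h$. A feasible solution that follows $\mathbf B$ with breakpoints $t_m$ satisfies (8), with $\theta_{hm}=\rho_ht_m$ and $\zeta_{hm}=\rho_ht_m^2$. So the convex cone $\sum_{\mathbf B}\mathcal L(\mathcal E,\mathbf B)$ contains $\{\beta\}\times\operatorname{conv}S_{\mathcal C}(\beta)$. By Proposition 3(i), $(\beta,w)$ belongs to the term of (9) indexed by $\mathcal E$.

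Conversely, take a point of $\mathcal L(\mathcal E,\mathbf B)$ and let $f\in\mathcal C$. For $0<m<N$, the coefficient of $\zeta_{hm}$ in $\omega'w$ is

$$-\tfrac12\,(V_{B_m}-V_{B_{m+1}})(z_h,f)\le0 .$$

Lower $\zeta_{hm}$ to $\theta_{hm}^2/\rho_h$, or to $0$ if $\rho_h=0$. This does not decrease $\omega'w$, and it produces a split solution with parts in $\mathcal E$. By Theorem 5, the original point satisfies $\omega'w\le W(\beta,\omega)$.

This inequality survives sums, because feasible solutions can be added and so $W$ is superadditive in $\beta$. It also survives the addition of $\mathcal N_{\mathcal C}$. A point of the intersection in (9) therefore satisfies it for every chamber $\mathcal C$, and lies in $\mathcal K$ by Proposition 3(ii). Finally, $\mathcal K$ is closed under sums. □

*Proof of Theorem 1.* Formula (9) involves finitely many sums and intersections of SOC-representable cones. Apply Proposition 1. □

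*Proof of Theorem 3(i).* Fix $e$. We may assume $b\in H\mathbb R^J_+$, since otherwise the section is empty. Let $v^1,\dots,v^N$ be the distinct vectors $(u^B(e),\dot y^B(e))$ with $u^B(e)\ge0$. There are at most $2^{J+K}$ of them. The hyperplanes $f'(v^m-v^n)=0$ in $\mathbb R^{J+L}$ cut the cone of price rates into $2^{O((J+K+L)^2)}$ closed full dimensional cones $\mathcal F$.

For each $\mathcal F$, list one basis for each $v^m$, in decreasing order of $f'v^m$ on the interior of $\mathcal F$. Let $\mathcal L_{\mathcal F}$ be defined by (8) for this list, with the single generator $e$ and $\rho=1$. Define $\mathcal N_{\mathcal F}$ in the same way as $\mathcal N_{\mathcal C}$. We claim that the section equals

$$\bigcap_{\mathcal F}\big((\{0\}\times\mathcal N_{\mathcal F})+\mathcal L_{\mathcal F}\big).$$

The intersection lies in $\mathcal K$ by the proof of Theorem 6. Theorem 5 is not needed here, since a split solution with one part is feasible.

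For the other inclusion, let $f$ be interior to $\mathcal F$. The optimal solution of Proposition 2 then follows the list, with some intervals empty. Consider the compact set of performances of feasible solutions that follow the list and have $y(0)$ at a vertex. Its support function bounds $\omega'w$ for every attainable $w$. This holds for interior $f$, and by continuity for all $f\in\mathcal F$. The argument of Proposition 3(i) now gives the inclusion.

Each $\mathcal N_{\mathcal F}$ is the sum of $\{(0,0,Y):FY\le0\}$ and $N-1$ rays. Each term of the intersection thus has size $2^{O(J+K+L)}$, and the bound follows. □

## 5. Examples

### 5.1. Choosing the capacity of one machine

We illustrate (8) on one buffer, with $G=(1,0)$ and $H=(1,1)$. The cone $0\le a\le b$ has generators $z_1=(0,1)$ and $z_2=(1,1)$. Let $B_1=\{u_1,\dot x\}$, which works at full speed, and $B_2=\{u_1,u_2\}$, which holds the level constant. The two bases agree on $z_2$, so only the clock of $z_1$ matters. Program (8) gives

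$$
\int_0^1x\,dt=\alpha-\theta+\zeta/2,\qquad 0\le\theta\le\min(\alpha,b-a),\qquad (b-a,\theta,\zeta)\in\mathcal Q .
$$

For $0<\alpha\le b-a$ the least wait is $\alpha^2/(2(b-a))$, and for $\alpha\ge b-a$ it is $\alpha-(b-a)/2$.

Take $\alpha=1$ and $a=0$, and charge $b/4$ for capacity. The optimal design is $b=\sqrt2$, with total cost $1/\sqrt2$. So a design problem with rational data can have an irrational optimum, which no finite sequence of rational pivots would reach.

### 5.2. A feasible cone that needs a large representation

*Proof of Theorem 3(ii).* We use tent maps, in the spirit of Klee and Minty [11], to make the controls enumerate a cube. Take controls $0\le v_i\le1$ for $i=1,\dots,n$, and put

$$\phi_0(t)=t,\qquad \phi_i(t)=2^i\int_0^t(2v_i(s)-1)\,ds .$$

Impose the $2n$ integral constraints $\phi_i\le\Lambda(\phi_{i-1})$, where $\Lambda(z)=\min(2z,2-2z)$. Add controls $0\le\pi\le1$ and $\pi_{ij}\ge0$, with

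$$\pi+v_i+v_j-2\le\pi_{ij}\le\min(\pi,v_i,v_j).$$

With slack controls this is a system with bounded controls and fixed $\beta$, and $J+K+L=\Theta(n^2)$.

Restrict to the affine section $\int\phi_i=1/2$ for all $i$, and $\int\pi=2^{-n}$. Every iterate $\Lambda^i$ has integral $1/2$ on $[0,1]$, so induction on $i$ forces $\phi_i=\Lambda^i$. This trajectory is feasible, and along it $1-v_i(t)$ is the $i$th binary digit of $t$. Thus $v$ takes each value in $\{0,1\}^n$ on an interval of length $2^{-n}$.

For binary $v$ the constraints say $\pi_{ij}=\pi v_iv_j$. The density $2^n\pi$ can put any probability distribution on the $2^n$ intervals. Hence the matrix $(2^n\int\pi_{ij})$ ranges exactly over the correlation polytope $\operatorname{conv}\{vv':v\in\{0,1\}^n\}$.

For $n\ge2$, every representation of this polytope has size at least $(9/7)^{n/2}/\sqrt7$ (Fawzi and Parrilo [9, Theorem 1]). Affine sections and linear images do not increase size, so the same bound holds for our system. □

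### 5.3. Data of one degree more

*Proof of Theorem 4.* Let $S$ be the set of $(s,m_0,m_1,m_2)$ such that $m_k=\int_0^1t^ku_1\,dt$ for some $u_1,u_2\ge0$ with $u_1-u_2=s-t$. It is a linear image of an affine section of the cone in the theorem. For $0<\sigma<1$, the function

$$
\begin{aligned}
\ell_\sigma&=m_2-2\sigma m_1+\sigma^2m_0-\int_0^\sigma(t-\sigma)^2(s-t)\,dt\\
&=\int_\sigma^1(t-\sigma)^2u_1\,dt+\int_0^\sigma(t-\sigma)^2u_2\,dt
\end{aligned}
$$

is affine and nonnegative on $S$. The controls $u_1=(s-t)^+$, for $0<s<1$, trace the curve $(s,\,s^2/2,\,s^3/6,\,s^4/12)$ in $S$. On this curve $\ell_\sigma=(s-\sigma)^4/12$.

Suppose that $S$ is SOC-representable. By Scheiderer [17, Corollary 1.9, Theorem 2.10, Remark 2.12], there are finitely many semialgebraic maps $v_i:S\to\mathbb R^2$ such that every affine function nonnegative on $S$ is, on $S$, a sum of squares $(z'v_i)^2$ with constant vectors $z$.

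Restrict the $v_i$ to the curve. On some open interval of $s$ they are all analytic, and each $v_i$ and each determinant $\det(v_i,dv_i/ds)$ vanishes either identically or nowhere. Take $\sigma$ in this interval.

Every square in the expression for $\ell_\sigma$ is at most $(s-\sigma)^4/12$. So its vector $z$ is orthogonal to both $v_i$ and $dv_i/ds$ at $\sigma$. If the determinant is nonzero, then $z=0$. Otherwise $v_i$ is zero or has constant direction, and $z'v_i$ vanishes on the whole interval. Thus $\ell_\sigma$ vanishes on the interval, a contradiction. □

## 6. Discussion and Extensions

### 6.1. Where the difficulty lies

For fixed supply rates, the order of the values $V_B$ changes only across hyperplanes in the space of price rates. One convex program for each order then suffices, which is why Theorem 3(i) is short.

When both kinds of rates vary, the order changes across the quadrics $V_B(e,f)=V_C(e,f)$. In general no finite subdivision into products avoids them. However narrow the two cones are, a term in $\epsilon_1\delta_2$ can compete with a term in $\epsilon_2\delta_1$, and either may dominate.

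Proposition 5 shows that such a competition costs only a term of the smaller order $\epsilon_2\delta_2$. Proposition 6 shows that the competing terms themselves contribute enough to the gap to pay for it. Both steps rest on the decrease of $V_B$ along a sequence of bases, the property that bounds the number of pivots in [22].

### 6.2. Some extensions

The cells of Theorem 5 come from a compactness argument. For a given number of cones and generators, the covering property and the gap inequalities needed for (8) form a first order condition on the generators. For rational matrices, Tarski's theorem therefore lets a finite search find suitable cones with real algebraic generators. We do not know whether rational generators suffice, or whether the whole cone $\mathcal K$ has a representation of singly exponential size. Formula (9) identifies the class of problems, and is not offered as a numerical competitor to the simplex algorithm.

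Theorem 4 raises the degrees of the supplies and of the costs together. We do not know whether Theorem 1 survives when only one of them is raised by one degree, or whether polynomial data always give a semidefinite representable cone.
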